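# Heritability under sibling interference: the limits of family data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Shi, Cao and Zhao bound counterfactual heritability using the distribution of one phenotype given genotype and covariates. Their lower bound is tight for such data. We ask how much more can be learned when all $m$ siblings in a family are phenotyped and each genotype may affect every sibling. We consider the heritability of a randomly chosen sibling, with genotypes randomized within families. Family data can then shorten the identified interval by a factor approaching $m$, and never by more. In the extremal examples each phenotype is independent of all genotypes, yet the interval shrinks from $[0,1]$ to $[1-1/m,1]$ as the number of loci grows. With two possible genotypes and normal phenotypes, the best factor is exactly $\sqrt m$. With an even number $q$ of possible genotypes, it has order $\sqrt{m\min(m,q)}$ for traits of bounded conditional kurtosis, and is at most $O(\log m)$ times larger for arbitrary traits of finite variance. For balanced binary traits, we also find the order of the shortest possible interval when any $k$ siblings are independent.

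## 1 Introduction

Heritability is meant to describe how different people would be if they had inherited different genes. Lei et al. (2026) formalized this by comparing a person's phenotype with the one that a fresh draw of their genotype would have produced in the same environment. Only one of the two phenotypes is observed, so their counterfactual heritability $\xi$ is partially identified. They derived a tight lower bound $\xi_l$, attained when the potential outcomes are comonotonic, and two bounds $\xi_l'$ and $\xi_u'$ based on conditional variances. Gao and Zhao (2024) assume comonotonicity to identify a more general explainability measure. Kawakami and Tian (2026) identify and bound other joint expectations of two potential outcomes.

These bounds treat one outcome at a time, but genetic data often come in families, where a child's genotype may influence a sibling's phenotype (Young et al., 2018). Lei et al. (2026, Example 3.3) define $\xi$ under such interference by holding the sibling's genotype fixed. The sibling's *genotype* is then a valid covariate in their bounds. The sibling's *phenotype* is not, because it may respond to the genotype being redrawn. It is therefore unclear whether the joint distribution of the phenotypes carries any further information on $\xi$.

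Bell's theorem suggests that it can (Bell, 1964; Clauser et al., 1969). Robins et al. (2015) explain its connection with interference between units, and Chaves et al. (2015) quantify the causal influence needed to violate a Bell inequality. The closest mathematical work is that of Kujala et al. (2015). For binary variables observed in pairs around a cycle, they determine when separately optimal couplings can be realized together. This covers two siblings with a binary genotype and a binary trait, but leaves open how large the gain can be in larger families, with many loci, or for quantitative traits.

In this article, we determine how large it can be. We give a new lower bound on $\xi$ that uses sibling covariances, construct families in which most of the uncertainty about $\xi$ disappears, and prove matching limits on what any analysis of family data can achieve. We then compare these results with Bell inequalities and with methods based on sibling correlations. All proofs are in the Appendix.

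## 2 Counterfactual Heritability in Families

### 2.1 Definition and identified sets

A family has $m\ge2$ children, with genotypes $G=(G_1,\dots,G_m)$ and phenotypes $Y=(Y_1,\dots,Y_m)$. Let $X$ be a covariate with finitely many values, such as the parental haplotypes. Given $X$, each genotype has at most $q<\infty$ possible values. For example, $d$ unlinked loci at which exactly one parent is heterozygous give $q=2^d$ equally likely genotypes.

Each vector $g$ of genotypes has a potential outcome $Y(g)\in\mathbb R^m$, and $Y=Y(G)$. Thus interference within the family is unrestricted, as in Hudgens and Halloran (2008). Throughout, we assume
$$
G_1,\dots,G_m\ \text{are IID given }X,\qquad G\perp\!\!\!\perp Y(\cdot)\mid X. \tag*{[C]}
$$
Let $I$ be a uniformly chosen child, and suppose $0<\sigma^2=\operatorname{Var}(Y_I)<\infty$. Obtain $G^{(i)}$ from $G$ by redrawing $G_i$ given $X$. The counterfactual heritability is
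$$
\xi=\frac1{2m\sigma^2}\sum_{i=1}^m \mathrm E\big[\{Y_i(G)-Y_i(G^{(i)})\}^2\big].
$$
This is the definition of Lei et al. for the genotype $G_I$, the phenotype $Y_I$ and the covariate $\tilde X=(X,I,G_{-I})$. For exchangeable siblings, it is the fraternal heritability of their Example 3.3. Their Theorem 2.1 gives $\xi_l'\le\xi_l\le\xi\le\xi_u'$, where
$$
\xi_l'=\frac{\mathrm E[\operatorname{Var}\{\mathrm E(Y_I\mid G_I,\tilde X)\mid\tilde X\}]}{\sigma^2},\qquad
\xi_u'=\frac{\mathrm E\{\operatorname{Var}(Y_I\mid\tilde X)\}}{\sigma^2}.
$$

We compare two sets of values of $\xi$, both taken over causal models that satisfy [C].

- $\mathcal I_{\rm ind}$ contains the values compatible with the *individual data*, the distribution of $(\tilde X,G_I,Y_I)$.
- $\mathcal I_{\rm fam}$ contains the values compatible with the *family data*, the distribution of $(X,G,Y)$.

Given $X$, a model for the family data is simply a coupling, over all $g$, of the observed distributions of $Y$ given $G=g$. Couplings form a weakly compact convex set on which $\xi$ is affine and continuous. Hence $\mathcal I_{\rm fam}$, and likewise $\mathcal I_{\rm ind}$, is a closed interval. We write $|\cdot|$ for length.

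We have $\mathcal I_{\rm fam}\subseteq\mathcal I_{\rm ind}\subseteq[\xi_l,\xi_u']$ and $\min\mathcal I_{\rm ind}=\xi_l$. Both intervals contain $\xi_0$, the value of $\xi$ when the vectors $Y(g)$ are mutually independent given $X$. Below, $c$ and $C$ denote positive absolute constants.

### 2.2 An identifiable bound from family data

Let $R_i=Y_i-\mathrm E(Y_i\mid G,X)$, and let $P_i$ be the operator that averages over $G_i$ given $X$ with everything else fixed. Choose any signs $w_i=w_i(X,G)\in\{-1,1\}$. Regarding $w_i$ as a multiplication operator, set
$$
Q_i=w_iP_iw_i,\qquad Q=\frac1m\sum_{i=1}^mQ_i .
$$
Each $Q_i$ is an orthogonal projection on $L^2(X,G)$ and does not depend on the phenotypes.

**Proposition 2.1.** *Suppose $\mathrm E(R_I^2)>0$, and let*
$$
r=\frac{\mathrm E\{(m^{-1}\sum_iw_iR_i)^2\}}{\mathrm E(R_I^2)}.
$$
*Under [C], if $\|Q\|\le\lambda\le r$, then*
$$
\xi\ \ge\ \xi_l'+(\xi_u'-\xi_l')\Big\{\sqrt{r(1-\lambda)}-\sqrt{\lambda(1-r)}\Big\}^2. \tag*{[1]}
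$$

The ratio $r$ measures how closely the siblings' residuals follow the chosen signs. If no child's genotype affects their own residual, then $r\le\|Q\|$, however strong the indirect effects are. Any excess must come from an interaction between a child's own genotype and the unobserved environment.

**Example 2.1.** Let $X$ be empty, and let $G_i=(a_i,b_i)$ be uniform on $\{0,1\}^d\times\{0,1\}^d$. For $0\le\rho\le1$, suppose the data are distributed as
$$
Y_i=\sqrt\rho\,w_i(G)F+\sqrt{1-\rho}\,E_i,\qquad w_i(g)=(-1)^{a_i\cdot(b_1+\dots+b_m)}.
$$
The family factor $F$ and the IID errors $E_i$ are unobserved, symmetric, of unit variance, and independent of each other and of $G$.

The siblings are exchangeable, and each $Y_i$ is independent of $G$. Narrow-sense and broad-sense heritability are therefore zero, and $\mathcal I_{\rm ind}=[0,1]$. However, we may take
$$
r=\rho+\frac{1-\rho}m,\qquad \lambda=2^{-d}+\frac{1-2^{-d}}m \tag*{[2]}
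$$
in [1] whenever $\rho\ge2^{-d}$. The family data thus exclude $\xi=\xi_l=0$ as soon as $\rho>2^{-d}$. When $\rho=1$, every compatible model has
$$
\xi\ge(1-1/m)(1-2^{-d}). \tag*{[3]}
$$
If $F$ and the $E_i$ are normal, [1] becomes tight as $d\to\infty$: the endpoints of $\mathcal I_{\rm fam}$ converge to
$$
\frac{m-1}{m^2}\Big\{\sqrt{1+(m-1)\rho}-\sqrt{1-\rho}\Big\}^2\quad\text{and}\quad1. \tag*{[4]}
$$

Table 1: The limiting tight lower bound [4] from family data. The tight lower bound from individual data is $0$ in every cell.

| | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=1$ |
|---|---|---|---|---|
| $m=2$ | 0.02 | 0.07 | 0.17 | 0.50 |
| $m=5$ | 0.05 | 0.17 | 0.36 | 0.80 |
| $m=10$ | 0.08 | 0.24 | 0.47 | 0.90 |

### 2.3 Limits on the improvement

Example 2.1 with $\rho=1$ and $d\to\infty$ is extremal among all family data.

**Theorem 2.2.** *Under [C],*
$$
\mathcal I_{\rm fam}\ \supseteq\ \frac1m\,\mathcal I_{\rm ind}+\Big(1-\frac1m\Big)\xi_0 .
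$$
*Consequently,*
$$
|\mathcal I_{\rm fam}|\ge\frac{|\mathcal I_{\rm ind}|}m
\qquad\text{and}\qquad
\min\mathcal I_{\rm fam}\le\xi_l+\Big(1-\frac1m\Big)(\xi_u'-\xi_l).
$$
*For every $m\ge2$, neither constant can be improved when $q$ is unrestricted, even for exchangeable siblings with a binary trait or a normal trait.*

The extremal example uses many loci. With few loci less can be gained, although a single segregating allele can still nearly identify $\xi$ in a large family.

**Example 2.2.** Let $X$ be empty and $G_i\sim\mathrm{Bern}(1/2)$. Index the children by birth order, and suppose the data are distributed as
$$
Y_i=w_i(G)F,\qquad w_i(g)=(-1)^{g_i(g_1+\dots+g_{i-1})},
$$
with $F$ as before. Thus a carrier responds to the family factor in the opposite direction when an odd number of older siblings are carriers. Then $\mathcal I_{\rm ind}=[0,1]$, whereas
$$
\mathcal I_{\rm fam}\subseteq\Big[\frac12-\frac1{2\sqrt m},\ \frac12+\frac1{2\sqrt m}\Big]. \tag*{[5]}
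$$
The signs come from the signed hypercube that Huang (2019) used to prove the sensitivity conjecture.

In the next result, $\kappa\in[1,\infty]$ is an upper bound on the kurtosis of every nondegenerate conditional distribution of $Y_i$ given $(G,X)$. Taking $\kappa=\infty$ imposes no restriction. Normal distributions are allowed to be singular.

**Theorem 2.3.** *Assume [C].*

*(a) If $q=2$ and $Y$ is multivariate normal given $(G,X)$, then $|\mathcal I_{\rm fam}|\ge|\mathcal I_{\rm ind}|/\sqrt m$. Equality holds in Example 2.2 with normal $F$.*

*(b) For every $q$ and every trait of finite variance,*
$$
|\mathcal I_{\rm fam}|\ \ge\ \frac{c}{\min(\kappa,\log m)\sqrt{mq}}\ |\mathcal I_{\rm ind}| .
$$

*(c) For every $m\ge2$ and even $q$, there are data with a binary trait and $\kappa=1$ such that $\mathcal I_{\rm ind}=[0,1]$ and*
$$
|\mathcal I_{\rm fam}|\le C\Big(\frac1m+\frac1{\sqrt{mq}}\Big).
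$$

For even $q$ and bounded kurtosis, Theorems 2.2 and 2.3 show that the largest possible reduction in length has order $\sqrt{m\min(m,q)}$. Thus $\log_2m$ segregating loci, up to an additive constant, are necessary and sufficient for a reduction of order $m$.

## 3 Connection with other uses of joint outcomes

### 3.1 Comparison with Bell inequalities

Take $m=2$ and $F=\pm1$ in Example 2.2. The siblings then have the same phenotype unless both are carriers. This is the well-known correlation of Popescu and Rohrlich (1994).

There are four comparisons of a child's potential outcomes, one for each child and each genotype of the sibling. The product of all eight potential outcomes is $-1$, so either one or three of these comparisons show a change. Each change contributes $1/4$ to $\xi$. Together with Theorem 2.2, this gives $\mathcal I_{\rm fam}=[1/4,3/4]$.

The roles are reversed relative to a Bell experiment. There, the hypothesis under test is that each outcome ignores the *other* party's setting. Here, $\xi=0$ says that each phenotype ignores the child's *own* genotype.

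For a normal trait, we can say exactly when the bound of Lei et al. remains tight for pairs of siblings.

**Proposition 3.1.** *Assume [C] with $m=2$ and $X$ empty. Suppose $Y$ is normal given $G=(g_1,g_2)$, with positive variances and correlation $\rho(g_1,g_2)$. Then $\xi_l\in\mathcal I_{\rm fam}$ if and only if there are unit vectors $u_g,v_g$ in a Euclidean space such that*
$$
\rho(g_1,g_2)=\langle u_{g_1},v_{g_2}\rangle
$$
*for all possible $g_1,g_2$. This holds if the matrix $\rho$ is symmetric positive semidefinite, or if $\max|\rho|\le q^{-1/2}$.*

These matrices are the quantum correlation matrices of Tsirelson (1980). In particular, $\xi_l$ remains tight when the residual correlation is a positive semidefinite kinship kernel. Example 2.1 shows that the threshold $q^{-1/2}$ cannot be raised when $q=4^d$.

### 3.2 Comparison with sibling correlations

Twin studies, sibling regression and the bound [1] all use second moments. Family data can determine $\xi$ closely even when these moments are exactly those of independent noise.

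Let $X$ be empty, let $G_i$ be uniform on an even number $q$ of values, and let $Y_i\in\{-1,1\}$. Call the data *$k$-wise null* if, given $G$, the phenotypes of any $k$ siblings are independent fair signs. Such data have $\mathcal I_{\rm ind}=[0,1]$ and $\xi_0=1-1/q$.

**Theorem 3.2.** *Assume [C]. Let $1\le k\le m$, let $q$ be even, and put $h=1+(k-1)\log(em/k)$. Then*
$$
c\Big(\frac hm+\sqrt{\frac h{mq}}\Big)\ \le\ \inf|\mathcal I_{\rm fam}|\ \le\ C\Big(\frac hm+\sqrt{\frac h{mq}}\Big),
$$
*where the infimum is over all $k$-wise null data.*

For instance, take $k=2$ and $q\ge m$. No function of the genotypes predicts any phenotype, and no two siblings are correlated, even when their genotypes are identical. Nevertheless, since $\xi_0\in\mathcal I_{\rm fam}$, some such data force $\xi\ge1-C(\log m)/m$.

## 4 Discussion

The bound $\xi_l$ is tight for the individual data that Lei et al. consider. Our results show how much it can miss in families. Interaction between genes and unobserved environments can sometimes be established without measuring any environment, excluding any indirect effect, or assuming how potential outcomes are coupled. In particular, family data can refute comonotonicity. At the same time, a fraction $1/m$ of the original uncertainty always remains.

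Two features of the setting matter. First, $\xi$ refers to a randomly chosen sibling, or to any sibling in an exchangeable model. For one designated child in a model without symmetry, the proof of Theorem 2.2 shows that the other phenotypes add nothing. Second, the limit $1/m$ is the price of allowing interference. If interference is ruled out, a sibling's phenotype becomes a valid covariate, and the interval can collapse to a point.

Our examples are designed to be extremal, and we do not suggest that real traits resemble them. We also leave open whether the logarithm in Theorem 2.3(b) is needed for traits of unbounded kurtosis.

## Appendix A: Proofs

### A.1 Two expressions for counterfactual heritability

Put $R(g)=Y(g)-\mathrm E\{Y(g)\mid X\}$, so that $R=R(G)$. We let $P_i$ act on functions of $(X,G,Y(\cdot))$. By [C], it remains an orthogonal projection, and $\|Q\|$ is unchanged. For vector-valued functions, write
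$$
\|f\|^2=\frac1m\sum_i\mathrm E(f_i^2),\qquad \Pi f=(P_1f_1,\dots,P_mf_m).
$$
Then $\sigma^2\xi=\|Y-\Pi Y\|^2$. Split $Y$ into its conditional mean and $R$. The cross term vanishes by [C], and the conditional mean contributes $\sigma^2\xi_l'$. Since $\|R\|^2=\sigma^2(\xi_u'-\xi_l')$,
$$
\sigma^2\xi=\sigma^2\xi_l'+\|R-\Pi R\|^2=\sigma^2\xi_u'-\|\Pi R\|^2. \tag*{[A.1]}
$$

Couplings can be chosen separately for each value of $X$, and their contributions to $\sigma^2\xi$ add. When constructing couplings, we therefore fix $X$ and suppress it. Let $p$ be the genotype distribution, restricted to its support.

A *line in direction $i$* is the set of all genotype vectors with a given value of $g_{-i}$. An *edge* $e=\{g,g'\}$ is a pair of distinct points on a line, and $i(e)$ denotes its direction. Expanding $\|\Pi R\|^2$ gives
$$
\sigma^2(\xi_0-\xi)=\sum_{e=\{g,g'\}}\gamma_e\,\mathrm E\{R_{i(e)}(g)R_{i(e)}(g')\},
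\qquad \gamma_e=\frac2m\,p(g'_{i(e)})\prod_jp(g_j). \tag*{[A.2]}
$$

### A.2 The family bound and the extremal examples

*Proof of Proposition 2.1.* Let $\Lambda f=w\cdot m^{-1}\sum_jw_jf_j$. This is the orthogonal projection onto functions of the form $wA$ with $A$ scalar, and $r=\|\Lambda R\|^2/\|R\|^2$. We have
$$
\|\Pi(wA)\|^2=\langle A,QA\rangle\le\lambda\|wA\|^2. \tag*{[A.3]}
$$
Hence nonzero vectors in the ranges of $\Pi$ and $\Lambda$ make an angle of at least $\arccos\sqrt\lambda$.

Put $t=\|R-\Pi R\|^2/\|R\|^2$. If $\Pi R=0$ or $\Lambda R=0$, then [1] is immediate from [A.1]. Otherwise, $R$ makes the angle $\arcsin\sqrt t$ with $\Pi R$ and the angle $\arccos\sqrt r$ with $\Lambda R$. The triangle inequality for angles gives
$$
\arcsin\sqrt t\ge\arccos\sqrt\lambda-\arccos\sqrt r\ge0 .
$$
Take sines and apply [A.1]. $\square$

*Derivation of Example 2.1.* Given $G$, each $Y_i$ has a fixed symmetric distribution. Let $V$ have this distribution, and let $\chi$ be a $\pm1$ function of the genotype with mean zero. The models $Y_i(g)=V$ and $Y_i(g)=\chi(g_i)V$ both reproduce the individual data, and they have $\xi=0$ and $\xi=1$. So $\mathcal I_{\rm ind}=[0,1]$. The same argument applies to Example 2.2 and to $k$-wise null data.

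The value of $r$ in [2] is a direct calculation. To bound $\|Q\|$, take $i\ne j$ and fix all other genotypes. For some signs $\alpha(g_i)$ and $\beta(g_j)$,
$$
w_iw_j=\alpha(g_i)\,\beta(g_j)\,(-1)^{a_i\cdot b_j+a_j\cdot b_i}.
$$
As a matrix indexed by $(g_i,g_j)$, this is a Hadamard matrix of order $q=4^d$, so it has norm $\sqrt q$. Averaging over $g_i$ contributes a factor $1/q$. Therefore
$$
\|Q_iQ_j\|=\|P_iw_iw_jP_j\|=2^{-d}.
$$
If each $f_i$ lies in the range of $Q_i$, it follows that
$$
\mathrm E\Big\{\Big(\sum_if_i\Big)^2\Big\}\le\{1+(m-1)2^{-d}\}\sum_i\mathrm E(f_i^2).
$$
The map $(f_1,\dots,f_m)\mapsto\sum_if_i$ on these ranges, composed with its adjoint, is $\sum_iQ_i$. Thus $m\|Q\|\le1+(m-1)2^{-d}$, which proves [2] and [3].

For [4], put $\tau=\{\sqrt{1+(m-1)\rho}-\sqrt{1-\rho}\}/m$. If $\rho>0$, the bound [1] tends to $(m-1)\tau^2$ as $d\to\infty$. If $\rho=0$, this value is the trivial bound $0$.

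Conversely, the covariance of $Y$ given $G$ is $\rho ww^T+(1-\rho)\mathrm{Id}$, whose square root is $\tau ww^T+\sqrt{1-\rho}\,\mathrm{Id}$. For a single standard normal vector $Z$, the model
$$
Y_i(g)=(\sqrt{1-\rho}+\tau)Z_i+\tau\sum_{j\ne i}w_i(g)w_j(g)Z_j
$$
is therefore compatible with the family data. Its first term does not depend on $g$, so $\xi\le(m-1)\tau^2$. Finally, $\xi_0=1-4^{-d}\to1$. $\square$

*Derivation of Example 2.2.* Here $Q_i=(\mathrm{Id}+B_i)/2$, where
$$
(B_if)(g)=(-1)^{g_1+\dots+g_{i-1}}f(g_1,\dots,1-g_i,\dots,g_m).
$$
We have $B_i^2=\mathrm{Id}$. For $i<j$, flipping $g_i$ changes the sign in $B_j$, while flipping $g_j$ leaves the sign in $B_i$ unchanged. Hence $B_iB_j=-B_jB_i$, so $(\sum_iB_i)^2=m\,\mathrm{Id}$. The eigenvalues of $Q$ are thus $\frac12\pm\frac1{2\sqrt m}$.

Every compatible model has $Y(g)=w(g)A(g)$ almost surely, with $\mathrm E\{A(g)^2\}=1$. By [A.1] and the equality in [A.3], $1-\xi=\langle A,QA\rangle$. This proves [5]. $\square$

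*Proof of Theorem 2.2.* Take a model that is compatible with the individual data and has heritability $\xi^*$. Fix $i$, and construct a new model independently on each line $\ell$ in direction $i$, as follows. First draw $(Y_i(g))_{g\in\ell}$ from its distribution in the given model. Then, for each $g\in\ell$, draw the remaining coordinates of $Y(g)$ from their observed conditional distribution given $G=g$ and $Y_i=Y_i(g)$.

The new model is compatible with the family data, and it reproduces the terms of [A.2] in direction $i$. Every other edge joins two different lines in direction $i$, so its term is zero.

Now mix these $m$ models with equal weights. The mixture has $\xi_0-\xi=(\xi_0-\xi^*)/m$, which proves the inclusion. The two inequalities follow, using $\xi_0\le\xi_u'$ for the second. Their sharpness follows by letting $d\to\infty$ in [3], with $F$ a fair sign or standard normal. $\square$

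### A.3 Couplings on a graph of bounded degree

The next lemma is a version, for prescribed marginal distributions, of the $1/\sqrt\Delta$ advantage over random assignment in constraint problems of degree $\Delta$ (Barak et al., 2015). We borrow the idea of randomizing one side of a cut and letting the other side respond. The additional difficulty is that the covariances may be carried by events of very different probabilities.

We use Khintchine's inequality: for independent fair signs $\epsilon_j$, we have $\mathrm E|\sum_j\epsilon_jx_j|\ge(\sum_jx_j^2/2)^{1/2}$ (Szarek, 1976).

**Lemma A.1.** *Consider a finite simple graph with degrees at most $\Delta$, where $\Delta\ge2$. At each vertex $v$, prescribe the distribution of a square-integrable vector $V_v=(V_{v,e})_{e\ni v}$, whose nondegenerate coordinates have kurtosis at most $\kappa\le\infty$. For $e=uv$, let $\delta_e$ be the length of the range of $\mathrm E(V_{u,e}V_{v,e})$ over couplings of these two scalars. Then the range of $\sum_{e=uv}\mathrm E(V_{u,e}V_{v,e})$ over couplings of all the vectors has length at least*
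$$
\frac{c}{\min(\kappa,\log\Delta)\sqrt\Delta}\sum_e\delta_e .
$$

*Proof. Step 1: reduction to a choice of signs.* Choose a vertex set $U$ such that the edges between $U$ and its complement carry at least half of $\sum_e\delta_e$. A *state* at $v$ consists of two independent copies $V_v,V_v'$ and auxiliary uniform variables. Let $\pi_v$ be its distribution, and put
$$
M_v=(V_v+V_v')/2,\qquad D_v=(V_v-V_v')/2.
$$

Suppose we have a coupling of the states, together with variables $s_v\in\{-1,0,1\}$. Let $\epsilon$ be an independent fair sign. Set $\epsilon_v=\epsilon s_v$ if $s_v\ne0$, and let $\epsilon_v$ be a fresh fair sign otherwise. Given all the states, each $\epsilon_v$ is fair, so $M_v+\epsilon_vD_v$ has the distribution of $V_v$. This coupling gives the sum
$$
\sum_e\mathrm E(M_{u,e}M_{v,e})+\sum_e\mathrm E(s_us_vD_{u,e}D_{v,e}).
$$
Reversing $s_u$ for all $u\in U$ changes this sum by twice the *gain*
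$$
\Gamma=\sum_{e=uv:\ u\in U,\ v\notin U}\mathrm E(s_us_vD_{u,e}D_{v,e}).
$$
It therefore suffices to make $\Gamma$ large. We discard all edges outside the cut.

In our constructions, some vertices are *active*, and the others have $s_v=0$. We need only ensure that the sub-probability distribution of the state on the event that $v$ is active is at most $\pi_v$. Inactive vertices can then draw their states from the normalized remainder.

After all states are drawn, give each active $u\in U$ an independent fair sign $s_u$. For each active $v\notin U$, let $s_v$ be the sign of $\sum_{e=uv}s_uD_{u,e}D_{v,e}$. By Khintchine's inequality, the conditional gain at $v$ is at least
$$
\Big(\frac12\sum_{e=uv:\ u\text{ active}}D_{u,e}^2D_{v,e}^2\Big)^{1/2}. \tag*{[A.4]}
$$

*Step 2: bounded kurtosis.* Activate all vertices, with independent states. By [A.4] and Cauchy–Schwarz,
$$
\Gamma\ge(2\Delta)^{-1/2}\sum_e\mathrm E|D_{u,e}|\;\mathrm E|D_{v,e}| .
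$$
If $V_{v,e}$ has standard deviation $s$, then $\mathrm E(D_{v,e}^2)=s^2/2$ and $\mathrm E(D_{v,e}^4)\le\kappa s^4$. Hölder's inequality gives $\mathrm E|D_{v,e}|\ge s/\sqrt{8\kappa}$. Since $\delta_e$ is at most twice the product of the two standard deviations, the bound with $\kappa$ follows. The remaining steps prove the bound with $\log\Delta$.

*Step 3: ranking the states.* Let $a_{v,e}$ be the decreasing rearrangement of $|D_{v,e}|$ on $(0,1]$. Using the auxiliary variables, write $|D_{v,e}|$ as $a_{v,e}$ evaluated at a uniform variable. Round that variable up to $T_{v,e}\in\{1,\frac12,\frac14,\dots\}$. For these dyadic values $t$,
$$
\pi_v(T_{v,e}=t)=t/2,\qquad |D_{v,e}|\ge a_{v,e}(T_{v,e}).
$$

The length $\delta_e$ is unchanged if both variables are centered at their medians. The symmetrization inequality
$$
\mathbb P(|V-\operatorname{med}V|>x)\le2\,\mathbb P(|V-V'|>x)
$$
bounds the decreasing rearrangement of $|V_{v,e}-\operatorname{med}V_{v,e}|$ at $t$ by $2a_{v,e}(t/2)$. The rearrangement inequality now gives
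$$
\delta_e\le16\int_0^1a_{u,e}(t)a_{v,e}(t)\,dt\le16\sum_{t\text{ dyadic}}t\,a_{u,e}(t)a_{v,e}(t). \tag*{[A.5]}
$$

Put $N_v=\sum_{e\ni v}1/T_{v,e}$, $J=\lceil\log_2\Delta\rceil$ and $L=2J+4$. Note that $2^L\ge4L\Delta$. For an integer $b\ge0$, split the terms of $N_v$ into three groups.

- The terms that are at most $2^b$ sum to at most $\Delta2^b$.
- The terms in $(2^b,2^{b+J}]$ have expected sum at most $\Delta J/2$. Their sum exceeds $\Delta J2^b$ with probability at most $2^{-b-1}$.
- A larger term occurs with probability at most $\Delta2^{-b-J-1}\le2^{-b-1}$.

Thus $\pi_v(N_v\ge L\Delta2^b)\le2^{-b}$. Let $K_v$ be the largest $b\ge0$ with $N_v\ge L\Delta2^b$, and let $K_v=0$ if there is none. Then
$$
\pi_v(K_v\ge b)\le2^{-b},\qquad N_v<2L\Delta\,2^{K_v}. \tag*{[A.6]}
$$

*Step 4: coupling the states.* Draw one level $b\ge0$ for the whole graph, with probability $2^{-b-1}$. Given $b$, activate the vertices $u\in U$ independently, drawing their states from the sub-probability measures
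$$
\frac{2^b}L\,1\{b\le K_u<b+L\}\,\pi_u .
$$
By [A.6] these have mass at most $1/L$. Their average over $b$ is at most $\pi_u/2$.

For $v\notin U$ and a possible state $\omega$ of $v$, define
$$
S_v(\omega)=\Big(\sum_{e=uv}\frac{1\{u\text{ active},\ T_{u,e}=T_{v,e}(\omega)\}}{T_{v,e}(\omega)^2}\Big)^{1/2},
\qquad
\nu_v=\frac{1\{K_v=b\}\,S_v}{4\sqrt\Delta}\,\pi_v .
$$
If $\nu_v$ has mass at most one, activate $v$ and draw its state according to $\nu_v$. Otherwise, leave $v$ inactive.

For a fixed $\omega$ with $K_v(\omega)=b$, [A.6] gives
$$
\mathrm E\{S_v(\omega)^2\mid b\}\le\frac{2^bN_v(\omega)}{2L}\le4^b\Delta .
$$
Hence $\mathrm E(\nu_v\mid b)\le2^{b-2}\,1\{K_v=b\}\,\pi_v$. Averaging over $b$, the distribution of the active state is at most $\pi_v/8$, as Step 1 requires. Moreover, the expected mass of $\nu_v$ given $b$ is at most $1/4$.

Now condition also on one neighbor $u$ being active with a given state. By the triangle inequality, its term increases $\int S_v\,d\pi_v$ by at most $1/2$, and so increases the mass of $\nu_v$ by at most $1/8$. The other neighbors are independent of $u$. By Markov's inequality, $\nu_v$ therefore has mass at most one with conditional probability at least $1/2$.

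*Step 5: the gain.* By Cauchy–Schwarz, the product of $S_v$ and [A.4] is at least
$$
\frac1{\sqrt2}\sum_{e=uv}\sum_t1\{u\text{ active},\ T_{u,e}=T_{v,e}=t\}\,\frac{a_{u,e}(t)a_{v,e}(t)}t .
$$
Integrating term by term, and using the last conclusion of Step 4, we obtain
$$
\Gamma\ge\frac{1}{16L\sqrt{2\Delta}}\sum_e\sum_t\frac{a_{u,e}(t)a_{v,e}(t)}t\,
(\pi_u\otimes\pi_v)\big(T_{u,e}=T_{v,e}=t,\ 0\le K_u-K_v<L\big).
$$
The same construction is available with the two sides of the cut exchanged.

If $T_{v,e}=t=2^{-j}$, then $N_v\ge2^j$, and [A.6] with $2^L\ge4L\Delta$ implies $K_v>j+1-L$. Also by [A.6],
$$
\pi_v(T_{v,e}=t,\ K_v\le j+1)\ge t/2-t/4=t/4.
$$
The same holds at $u$. Thus the event $\{T_{u,e}=T_{v,e}=t,\ |K_u-K_v|<L\}$ has product measure at least $t^2/16$. Adding the gains of the two constructions and using [A.5], one of them is at least $c\sum_e\delta_e/(L\sqrt\Delta)$. $\square$

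*Proof of Theorem 2.3.* (a) Values of $X$ with only one possible genotype contribute nothing to either length. For the other values, code the genotypes as $0$ and $1$. Write the covariance of $R(g)$ as $\operatorname{diag}\{s(g)\}\,\Omega_g\operatorname{diag}\{s(g)\}$, where $\Omega_g$ is a correlation matrix.

Draw $R(g)$ independently at the points with $\sum_ig_i$ even. At an odd point $g$, let $Z_i$ be the standardized $i$th residual of its neighbor in direction $i$. If that residual is degenerate, use a fresh standard normal variable. The $m$ neighbors are distinct, so $Z$ is a standard normal vector. For a fixed $\theta\in\{-1,1\}$, set
$$
R(g)=\theta\operatorname{diag}\{s(g)\}\,\Omega_g^{1/2}Z .
$$
The covariance on an edge $\{g,g'\}$ in direction $i$ is then $\theta\,s_i(g)s_i(g')(\Omega_g^{1/2})_{ii}$. The eigenvalues of $\Omega_g$ lie in $[0,m]$, so $\Omega_g^{1/2}\succeq\Omega_g/\sqrt m$ and $(\Omega_g^{1/2})_{ii}\ge1/\sqrt m$. Comparing $\theta=1$ with $\theta=-1$ in [A.2] gives
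$$
\sigma^2|\mathcal I_{\rm fam}|\ge\frac2{\sqrt m}\sum_e\gamma_es_{i(e)}(g)s_{i(e)}(g')\ge\frac{\sigma^2|\mathcal I_{\rm ind}|}{\sqrt m},
$$
where the last step is Cauchy–Schwarz on each edge. Equality in Example 2.2 follows from [5].

(b) If $q>m$, apply Theorem 2.2. If $2\le q\le m$, apply Lemma A.1 to the graph in [A.2], with $\Delta=m(q-1)\le m^2$ and $V_{g,e}=\sqrt{\gamma_e}\,R_{i(e)}(g)$. The result follows because $\sigma^2|\mathcal I_{\rm ind}|\le\sum_e\delta_e$. The case $q=1$ is trivial.

(c) This is the case $k=1$ of Theorem 3.2, proved below. $\square$

### A.4 Proofs for Section 3

*Proof of Proposition 3.1.* The comonotonic coupling of normal variables has correlation one. By [A.2], $\xi=\xi_l$ therefore holds exactly when the correlation on every edge is one. Equivalently, the standardized $R_1(g_1,g_2)$ does not depend on $g_1$, and the standardized $R_2(g_1,g_2)$ does not depend on $g_2$. These variables are the required unit vectors $v_{g_2}$ and $u_{g_1}$, in a finite-dimensional subspace of $L^2$.

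Conversely, given such vectors and a standard normal vector $Z$, use $\langle v_{g_2},Z\rangle$ and $\langle u_{g_1},Z\rangle$ as the standardized residuals.

For the last claim, vectors of length at most one suffice, because they can be lengthened in new orthogonal directions. In the positive semidefinite case, use a Gram representation of $\rho$. If $\max|\rho|\le q^{-1/2}$, use the rows of $\rho$ and the standard basis. $\square$

The next lemma is a coupling analogue of covering bounds for codes with large dual distance (see Bazzi, 2019). Its proof uses the Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). This states that, if $y_1,\dots,y_M\in[-1,1]^m$ are at Euclidean distance at least $a$ from each other and $Z$ is uniform on $\{-1,1\}^m$, then
$$
\mathrm E\max_j\langle y_j,Z\rangle\ge c\min(a\sqrt{\log M},\,a^2).
$$

**Lemma A.2.** *Suppose any $k$ coordinates of $Y\in\{-1,1\}^m$ are independent fair signs, and let $h$ be as in Theorem 3.2. Then $Y$ can be coupled with a uniform $Z\in\{-1,1\}^m$ so that $\mathrm E\langle Y,Z\rangle\ge c\sqrt{mh}$.*

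*Proof.* Let $\mathsf V$ be the maximum of $\mathrm E\langle Y,Z\rangle$ over couplings. By linear programming duality, there is a function $\phi$ on the support of $Y$, with $\min\phi=0$, such that
$$
\mathsf V=\mathrm E\phi(Y)+\mathrm E\max_y\{\langle y,Z\rangle-\phi(y)\}.
$$
The last term is nonnegative, so $\mathrm E\phi(Y)\le\mathsf V$. The set $\mathcal A=\{\phi\le4\mathrm E\phi(Y)\}$ has probability at least $3/4$. Restricting the maximum to $\mathcal A$ gives
$$
4\mathsf V\ge\mathrm E\max_{y\in\mathcal A}\langle y,Z\rangle .
$$

Choose a maximal subset $\{y_1,\dots,y_M\}$ of $\mathcal A$ with pairwise inner products at most $m/2$. Its points are at distance at least $\sqrt m$ from each other, and the sets $\{y:\langle y,y_j\rangle>m/2\}$ cover $\mathcal A$. Since $\langle Y,y_j\rangle$ has mean zero and is at least $-m$, each of these sets has probability at most $2/3$. Thus $M\ge2$, which gives $\log M\ge ch$ if $k=1$ or $m<32$.

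Otherwise, let $k'$ be the largest even integer not exceeding $\min(k,m/16)$, so that $k'\ge\max(2,k/32)$. Then $\mathrm E\langle Y,y_j\rangle^{k'}\le(k'm)^{k'/2}$, and Markov's inequality gives
$$
M\ge\frac34\Big(\frac m{4k'}\Big)^{k'/2}.
$$
Again $\log M\ge ch$. Apply the Sudakov minoration with $a=\sqrt m$, noting that $\log M\le m$. $\square$

*Proof of Theorem 3.2.* There are $n=mq^{m-1}$ lines. For a line $\ell$ in direction $i$, put $\bar Y_\ell=q^{-1}\sum_{g\in\ell}Y_i(g)$. By [A.1],
$$
1-\xi=\frac1n\sum_\ell\mathrm E(\bar Y_\ell^2). \tag*{[A.7]}
$$

*Upper bound.* If $2^s>\sum_{j<k}\binom{m-1}j$, a greedy choice gives $x_1,\dots,x_m\in\mathbb F_2^s$ such that any $k$ of them are linearly independent. We can take $s\le Ch$. Given signs $w_i(g)$, let the observed distribution at $g$ be that of
$$
\big(w_i(g)(-1)^{x_i\cdot z}\big)_{i\le m},\qquad z\text{ uniform on }\mathbb F_2^s .
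$$
These data are $k$-wise null. Every compatible model is a mixture of the $2^{sq^m}$ arrays obtained by choosing one $z(g)$ for each $g$.

Now choose all the signs $w_i(g)$ independently at random. For a fixed array $z(\cdot)$, the $n$ variables $q\bar Y_\ell^2$ are independent, have mean one, and are sub-exponential with an absolute constant. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives
$$
\mathbb P\Big(\Big|\frac1n\sum_\ell q\bar Y_\ell^2-1\Big|>x\Big)\le2\exp\{-cn\min(x,x^2)\}.
$$
Take $x=C\{qh/m+\sqrt{qh/m}\}$ with $C$ large. Since $nqh/m=hq^m$, a union bound over the arrays shows that some choice of signs avoids all these events. For that choice, [A.7] gives $|\xi-(1-1/q)|\le x/q$ in every compatible model, as required.

*Lower bound.* Take any $k$-wise null data. At each $g$, fix a coupling from Lemma A.2, and let $\eta_i(g)=\mathrm E(Y_iZ_i)$ in that coupling. Then $\mathrm E(Y_i\mid Z_i)=\eta_i(g)Z_i$ and $m^{-1}\sum_i\eta_i(g)\ge c\sqrt{h/m}$.

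Color half of the genotypes $0$ and the other half $1$. Call $g$ even or odd according to the sum of its colors, so each line has $q/2$ points of each kind. Draw $Y(g)$ independently at the even points. For a line $\ell$ in direction $i$, let $H_\ell$ be the sum of $Y_i(g)$ over its even points, and let $Z_\ell$ be the sign of $H_\ell$, with ties broken by a fair coin.

The $m$ lines through an odd point $g$ share no even point, so their signs form a uniform vector $Z(g)$. Fix $\theta\in\{-1,1\}$. Conditionally independently over odd points, draw $Y(g)$ from the chosen coupling given $Z=\theta Z(g)$. This model is compatible with the family data.

Consider a line $\ell$ in direction $i$. The other lines through an odd point $g\in\ell$ keep the $i$th genotype equal to $g_i$. They therefore meet neither the rest of $\ell$ nor the corresponding lines through another point of $\ell$. Given $Z_\ell$ and the even values on $\ell$, the odd values $Y_i(g)$ on $\ell$ are thus independent, with means $\theta\eta_i(g)Z_\ell$. Writing $\beta_\ell$ for the sum of $\eta_i(g)$ over the odd points of $\ell$, we obtain
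$$
q^2\mathrm E(\bar Y_\ell^2)=q+2\theta\beta_\ell\,\mathrm E|H_\ell|+\beta_\ell^2-\sum_{g\in\ell\text{ odd}}\eta_i(g)^2 .
$$
The average of $\beta_\ell$ over lines is $q\eta/2$ for some $\eta\ge c\sqrt{h/m}$. The value $\mathrm E|H_\ell|$ is the same for every line, and it is at least $\sqrt q/2$ by Khintchine's inequality.

Comparing $\theta=1$ with $\theta=-1$ in [A.7] gives
$$
|\mathcal I_{\rm fam}|\ge\eta/\sqrt q .
$$
Comparing their equal mixture with $\xi_0=1-1/q$, and using Jensen's inequality, gives
$$
|\mathcal I_{\rm fam}|\ge\frac{\eta^2}4-\frac1{2q}.
$$
If $\eta\ge2/\sqrt q$, the second bound is at least $\eta^2/8$. Otherwise, the first is at least $\eta^2/2$. In both cases $|\mathcal I_{\rm fam}|\ge\max(\eta^2/8,\ \eta/\sqrt q)$, which completes the proof. $\square$
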